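# A short convergence proof for an inexact subgradient algorithm for Equilibrium Problems, with a corrected hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that the inexact projected subgradient method of Santos and Scheimberg converges to a solution of a finite-dimensional Equilibrium Problem. We keep their assumptions, except that the paramonotonicity-type condition is taken in the one-sided form that their argument uses, and is required at a single solution. Some change is unavoidable: a variational inequality in $\mathbb{R}^3$ shows that their theorem is false as printed. For pseudomonotone bifunctions, the printed statement follows from ours.

**Mathematical subject classification:** Primary: 90C33; Secondary: 49J52.

**Key words:** Equilibrium problem, Subgradient method, Inexact projection, Paramonotonicity.

## 1 Introduction

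Fix a nonempty, closed and convex set $C\subseteq\mathbb{R}^n$ and a bifunction $f\colon\mathbb{R}^n\times\mathbb{R}^n\to(-\infty,+\infty]$ that is finite on $C\times C$. For each $x\in C$, suppose that $f(x,x)=0$ and that $f(x,\cdot)$ is a convex function with a subgradient at $x$. The associated *Equilibrium Problem* reads

$$
EP(f,C)\qquad \text{find } x^*\in C \text{ with } f(x^*,y)\ge 0\quad\forall\, y\in C. \tag{1}
$$

We write $S$ for its set of solutions.

Santos and Scheimberg [8] solve (1) by a method, called IPSM, that uses one approximate subgradient and one approximate projection per iteration. Their main result [8, Theorem 3.8] asserts that the iterates converge to a solution under assumptions A1–A5, recalled in Section 3.

Our purpose is to simplify the proof, but the statement first needs a correction. Assumption A4 declares $\bar x$ a solution when $f(\bar x,x^*)=f(x^*,\bar x)=0$ for some $x^*\in S$. The proof in [8] obtains only the first equality, in its equation (32), before invoking A4. This gap cannot be filled, since **the theorem as printed is false** (Example 4.1). We prove it with A4 in the form in which that proof applies it. Nothing else is restricted: both kinds of error and all the step sizes of [8] are allowed, and pseudomonotonicity is not assumed. Every class of problems that [8] lists as satisfying A4 is covered.

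The closest later analyses that we know are those of Hieu [5], Muu and Le [7], and Yen and Muu [10]. They treat variants of the problem and of the method, with exactly solved subproblems and with pseudomonotone bifunctions, for which the gap does not arise. Related results are in [1, 2, 6].

The proofs in [5, 7, 8, 10] show that the distance to each solution converges, and then sum a recursion to locate a cluster point in $S$. To handle inexact projections, [8] also bounds $\|x^{k+1}-x^k\|$ by solving a quadratic inequality, and it uses six auxiliary results in all. We keep the underlying quasi-Fejér strategy, which goes back to Ermol'ev [4], but carry it out with a single inequality. No bound on $\|x^{k+1}-x^k\|$, no lemma on perturbed monotone sequences and no series of residuals is needed. Our two devices are standard. One is to compare $x^{k+1}$ with the point before projection, as in the classical subgradient method. The other is to add the tail of the error series to the distance (see, for instance, [9, Example 3.8]).

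Section 2 fixes the notation. Section 3 contains the algorithm and the proof. Section 4 gives two examples, and Section 5 closes the paper.

## 2 Preliminaries

We use the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$.

**Definition 2.1.** For $\epsilon\ge0$ and $x\in C$, the *$\epsilon$-diagonal subdifferential* of $f$ at $x$ is

$$
\partial_2^\epsilon f(x,x)=\{g\in\mathbb{R}^n:\ \langle g,y-x\rangle\le f(x,y)+\epsilon\ \ \forall\, y\in\mathbb{R}^n\}. \tag{2}
$$

These sets increase with $\epsilon$.

The solution set of the dual of (1) is

$$
S_d=\{x^*\in C:\ f(y,x^*)\le0\ \ \forall\, y\in C\}.
$$

We call $f$ *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$ for all $x,y\in C$. In that case $S\subseteq S_d$. Monotone bifunctions, those with $f(x,y)+f(y,x)\le0$ on $C\times C$, are pseudomonotone.

## 3 The algorithm and its convergence analysis

The parameters are those of [8]. They are numbers $\rho_k>\rho>0$, $\beta_k>0$, $\epsilon_k\ge0$ and $\xi_k\ge0$ such that

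$$
\sum\frac{\beta_k}{\rho_k}=+\infty,\qquad
\sum\Big(\beta_k^2+\frac{\beta_k\epsilon_k}{\rho_k}+\xi_k\Big)<+\infty. \tag{3}
$$

### 3.1 The Inexact Projected Subgradient Method (IPSM)

**Step 0:** Start from any $x^0\in C$.

**Step 1:** Given $x^k$, pick $g^k\in\partial_2^{\epsilon_k}f(x^k,x^k)$ and put

$$
\alpha_k=\frac{\beta_k}{\max\{\rho_k,\|g^k\|\}},\qquad z^k=x^k-\alpha_kg^k. \tag{4}
$$

**Step 2:** Take as $x^{k+1}$ any point of $C$ satisfying

$$
\langle z^k-x^{k+1},\,x^{k+1}-y\rangle\ge-\xi_k\quad\forall\, y\in C. \tag{5}
$$

For $\xi_k=0$, condition (5) says that $x^{k+1}$ is the orthogonal projection of $z^k$ onto $C$. As in [8, Theorem 3.8], we consider an infinite sequence $\{x^k\}$ produced by these steps.

### 3.2 Convergence analysis

For $y\in C$, define

$$
V_k(y)=\|x^k-y\|^2+\sum_{j\ge k}\delta_j,\qquad\text{where}\quad \delta_j=\beta_j^2+2\alpha_j\epsilon_j+2\xi_j .
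$$

Since $\alpha_j\le\beta_j/\rho_j$, the series converges by (3), so its tail tends to $0$.

**Lemma 3.1.** *For every $y\in C$ and every $k$,*

$$
0\le V_{k+1}(y)\le V_k(y)+2\alpha_kf(x^k,y). \tag{6}
$$

**Proof.** We use first (5), and then (2) together with $\alpha_k\|g^k\|\le\beta_k$:

$$
\begin{aligned}
\|x^{k+1}-y\|^2&=\|z^k-y\|^2-\|z^k-x^{k+1}\|^2-2\langle z^k-x^{k+1},x^{k+1}-y\rangle\\
&\le\|z^k-y\|^2+2\xi_k\\
&=\|x^k-y\|^2+2\alpha_k\langle g^k,y-x^k\rangle+\alpha_k^2\|g^k\|^2+2\xi_k\\
&\le\|x^k-y\|^2+2\alpha_kf(x^k,y)+\delta_k .
\end{aligned}
$$

Now add $\sum_{j>k}\delta_j$ to both sides. □

The assumptions of [8] are the following.

**A1.** $S\neq\emptyset$.

**A2.** $S\subseteq S_d$.

**A3.** For some $\epsilon>0$, the map $x\mapsto\partial_2^\epsilon f(x,x)$ sends bounded subsets of $C$ to bounded sets.

**A3'.** $\sup_k\|g^k\|<+\infty$.

**A4.** If $x^*\in S$, $x\in C$ and $f(x,x^*)=f(x^*,x)=0$, then $x\in S$.

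**A5.** For each $y\in C$, the function $f(\cdot,y)$ is upper semicontinuous on $C$.

In [8] the quantifier on $\epsilon$ in A3 is left implicit. One positive value is enough for us, even though (3) allows $\{\epsilon_k\}$ to be unbounded. In place of A4 we use:

**A4'.** There is $x^*\in S$ such that every $x\in C$ with $f(x,x^*)=0$ belongs to $S$.

This is the implication applied after (32) in [8]. Required at every solution, it is condition A4 of [5], and it corresponds to strict coherence in [6]. Compare also the cut property of [3].

**Theorem 3.2.** *Under A1, A2, A3 or A3', A4' and A5, the whole sequence $\{x^k\}$ converges to a point of $S$.*

**Proof.** By (6) and A2, the sequence $\{V_k(y)\}$ is nonincreasing for every $y\in S$. In particular, $\{x^k\}$ is bounded.

We check that $\sum\alpha_k=+\infty$. Take $\epsilon$ from A3, or $\epsilon=1$ under A3', and let $K=\{k:\epsilon_k\le\epsilon\}$. Either assumption gives $M\ge1$ with $\|g^k\|\le M\rho$ for $k\in K$, so $\alpha_k\ge\beta_k/(M\rho_k)$ on $K$. Moreover, $\sum_{k\in K}\beta_k/\rho_k=+\infty$ by (3), because the omitted terms add up to at most $\epsilon^{-1}\sum\beta_k\epsilon_k/\rho_k<+\infty$.

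It follows that

$$
\limsup_{k\to\infty}f(x^k,y)\ge0\quad\forall\, y\in C, \tag{7}
$$

since otherwise (6) would drive the nonnegative numbers $V_k(y)$ to $-\infty$.

Let $x^*$ be given by A4'. Choose a subsequence that realizes the upper limit (7) for $y=x^*$ and converges, say to $\bar x\in C$. Then $f(\bar x,x^*)\ge0$ by A5 and $f(\bar x,x^*)\le0$ by A2, so $\bar x\in S$ by A4'. Thus $\{V_k(\bar x)\}$ is nonincreasing, and it tends to $0$ along the subsequence. Hence $\|x^k-\bar x\|^2\le V_k(\bar x)\to0$. □

This completes the convergence proof. The rest of the section compares the theorem with the claims of [8].

**Proposition 3.3.** *Assume A2 and let $x^*\in S$.*

(i) *If A4 holds, then A4' holds at $x^*$ if and only if*

$$
x\in C,\ \ f(x,x^*)=0\quad\Longrightarrow\quad f(x^*,x)=0. \tag{8}
$$

(ii) *If A4 holds and $f$ is pseudomonotone, then A4' holds at $x^*$.*

(iii) *If $f(x,z)\le f(x,y)+f(y,z)$ for all $x,y,z\in C$, then A4' holds at $x^*$.*

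**Proof.** Let $x\in C$ satisfy $f(x,x^*)=0$. Note that $f(x^*,x)\ge0$, because $x^*\in S$.

(i) If (8) holds, A4 gives $x\in S$. Conversely, if $x\in S$, then A2 gives $f(x^*,x)\le0$, so $f(x^*,x)=0$.

(ii) Pseudomonotonicity gives $f(x^*,x)\le0$. So (8) holds and (i) applies.

(iii) For every $y\in C$, A2 yields $0=f(x,x^*)\le f(x,y)+f(y,x^*)\le f(x,y)$. Hence $x\in S$. □

By (i), all that A4' adds to the printed hypotheses is the implication (8) omitted in [8], and only at one solution. By (ii), the printed theorem holds for every pseudomonotone bifunction. This includes optimization problems and variational inequalities with a paramonotone operator, whose bifunctions are monotone. Part (iii) treats the remaining class for which [8] asserts A4.

**Remark 3.4.** A variant stated in [8] replaces A2, A4 and A5 by the condition $f(y,x^*)\le-\tau\|y-x^*\|^2$ for all $y\in C$, where $x^*\in S$ and $\tau>0$. Our proof covers it too. The condition gives $S=\{x^*\}$ and A2, and with (7) it directly produces a subsequence converging to $\bar x=x^*$.

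**Remark 3.5.** Under A1, A2, A3 or A3', and A5 alone, either $\{x^k\}$ converges to a solution, or it has no limit and no cluster point in $S$. Indeed, the end of the proof of Theorem 3.2 shows that a cluster point in $S$ is the limit. On the other hand, (7) and A5 show that a limit must lie in $S$.

## 4 Examples

The first example disproves the printed form of [8, Theorem 3.8]. A plane rotation is the usual obstacle for methods of this type (see [5, Remark 4]), but it violates A4. We place it on the rim of a cone whose vertex is the only solution.

**Example 4.1.** Write points of $\mathbb{R}^2\times\mathbb{R}$ as $x=(u,t)$ and $y=(v,s)$, and let $J(u_1,u_2)=(-u_2,u_1)$. Put

$$
C=\{(u,t):\ \|u\|\le t\le1\},\qquad F(u,t)=(Ju,\ 1-\|u\|^2),
$$

$$
f(x,y)=\langle F(x),y-x\rangle=\langle Ju,v\rangle+(1-\|u\|^2)(s-t).
$$

The set $C$ is compact and convex. The bifunction is a polynomial, affine in $y$, and $\partial_2^\epsilon f(x,x)=\{F(x)\}$ for every $\epsilon\ge0$. So the standing hypotheses hold, as do A3, A3' and A5.

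For $y\in C$ we have $f(0,y)=s\ge0$, so $0\in S$. Conversely, let $(u,t)\in S$. Testing with $y=(-Ju,t)\in C$ gives $-\|u\|^2\ge0$, and testing with $y=0$ then gives $-t\ge0$. Thus $S=\{0\}$, and A1 holds.

Assumption A2 holds because $f(x,0)=-t(1-\|u\|^2)\le0$ on $C$. Assumption A4 holds because $f(0,x)=t$ vanishes on $C$ only at $x=0$.

Now run IPSM with $\epsilon_k=\xi_k=0$ and any admissible $\beta_k,\rho_k$. Suppose that $x^k=(u^k,1)$ with $\|u^k\|=1$. Then $g^k=(Ju^k,0)$ and $z^k=(w,1)$, where

$$
w=u^k-\alpha_kJu^k,\qquad \|w\|=\sqrt{1+\alpha_k^2}>1 .
$$

The point $p=(w/\|w\|,1)$ lies in $C$, and for every $y=(v,s)\in C$,

$$
\langle z^k-p,\ p-y\rangle=(\|w\|-1)\Big(1-\frac{\langle w,v\rangle}{\|w\|}\Big)\ge0 .
$$

Hence $p$ is the projection of $z^k$ onto $C$, and $x^{k+1}=p$ has the same form as $x^k$. Since $g^k\ne0$ and $x^{k+1}\ne x^k$, neither stopping test of [8] is ever met.

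Starting from $x^0=(1,0,1)$, every iterate therefore lies at distance $\sqrt2$ from the unique solution, although A1–A5 and A3' all hold. Implication (8) fails on the rim, where $f(x,0)=0$ and $f(0,x)=1$.

The second example shows that Theorem 3.2 also applies to problems that A4 excludes.

**Example 4.2.** Let $C=[0,1]^2$ and $f(x,y)=x_1y_2-x_2y_1$. This bifunction is bilinear and monotone, so A2, A3 and A5 hold.

Put $x^*=(1,0)$. Every point of $C$ with $x_2=0$ is a solution, and $f(x,x^*)=-x_2$. Hence $S=[0,1]\times\{0\}$, and A4' holds at $x^*$. By Theorem 3.2, IPSM converges to a solution.

Assumption A4 fails, however, because $0\in S$ and $f(x,0)=f(0,x)=0$ for all $x\in C$.

## 5 Concluding remarks

Under A1, A2, A3 or A3', A4' and A5, the convergence of IPSM follows from inequality (6). At one solution it yields a cluster point in $S$, and at that cluster point it yields convergence of the whole sequence.

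With the two-sided condition A4 in place of A4', the conclusion remains true for pseudomonotone bifunctions. Under A2 alone it can fail, even for a polynomial variational inequality on a compact set with exact computations.

## References

[1] Ya.I. Alber, A.N. Iusem and M.V. Solodov, *On the projected subgradient method for nonsmooth convex optimization in a Hilbert space*. Mathematical Programming, **81** (1998), 23–35.

[2] J.Y. Bello Cruz and A.N. Iusem, *Convergence of direct methods for paramonotone variational inequalities*. Computational Optimization and Applications, **46** (2010), 247–263.

[3] J.P. Crouzeix, P. Marcotte and D. Zhu, *Conditions ensuring the applicability of cutting-plane methods for solving variational inequalities*. Mathematical Programming, **88** (2000), 521–539.

[4] Yu.M. Ermol'ev, *On the method of generalized stochastic gradients and quasi-Fejér sequences*. Cybernetics, **5** (1969), 208–220.

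[5] D.V. Hieu, *Projection methods for solving split equilibrium problems*. arXiv:1904.07600 (2019).

[6] P. Mertikopoulos, B. Lecouat, H. Zenati, C.-S. Foo, V. Chandrasekhar and G. Piliouras, *Optimistic mirror descent in saddle-point problems: Going the extra (gradient) mile*. arXiv:1807.02629 (2018).

[7] L.D. Muu and X.T. Le, *A splitting algorithm for fixed points of nonexpansive mappings and equilibrium problems*. arXiv:1805.02137 (2018).

[8] P. Santos and S. Scheimberg, *An inexact subgradient algorithm for Equilibrium Problems*. Computational & Applied Mathematics, **30** (2011), 91–107.

[9] T.P. Wihler, *Weakly convergent fixed point iterations for weakly sequentially non-expansive mappings*. arXiv:2604.20471 (2026).

[10] L.H. Yen and L.D. Muu, *A subgradient method for equilibrium problems involving quasiconvex bifunctions*. arXiv:1911.00181 (2019).
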